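# The Price of the Balance Parameter in Oracle Inequalities for Corrupted Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Dantzig selector estimates an $s$-sparse signal $x_0\in\mathbb R^n$ and a $t$-sparse corruption $f_0\in\mathbb R^m$ from $b=Ax_0+f_0+e$. It minimizes $\|x\|_1+\lambda\|f\|_1$ under a constraint that does not involve $\lambda$. We ask what a balance parameter $\lambda$ far from $1$ costs in the oracle inequality. Existing stability bounds charge a factor $\lambda^2+\lambda^{-2}$. For Gaussian matrices with polynomially related dimensions, we show that the exact order is $1+(t/\lambda+\lambda s)(\log n)/m$, and we locate the range of $\lambda$ in which this holds. For restricted isometries with entries bounded by $\mu$, the thresholded selector satisfies the Candès–Tao oracle inequality up to the identifiability limit $4\mu^2st=1$; the coherence-based inequality requires $s+t\lesssim1/\mu$. For the Walsh–Hadamard matrix, the selector adapts to unknown sparsity at a logarithmic cost, while least squares with any fixed sign-invariant convex penalty loses a factor $t^2/m$. This factor can be of order $m$.

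*Mathematics subject classification:* Primary 94A12, 62J07, Secondary 90C25.

*Key words:* Corrupted compressed sensing, Oracle inequality, Extended Dantzig selector, Balance parameter, Uncertainty principle.

## 1. Introduction

### 1.1. Corrupted compressed sensing and the balance parameter

In corrupted compressed sensing [10, 12] one observes

$$b=Ax_0+f_0+e=\Phi z_0+e,\qquad \Phi=[A,I],\quad z_0=(x_0,f_0),$$

where $A\in\mathbb R^{m\times n}$, the entries of $f_0$ may be arbitrarily large, and $e$ is noise. We call $z_0$ *$(s,t)$-sparse* if $\|x_0\|_0\le s$ and $\|f_0\|_0\le t$. Two standard estimators are the extended Dantzig selector of Li, Chen and Li [11],

$$\min_{z=(x,f)}\ \|x\|_1+\lambda\|f\|_1\quad\text{s.t.}\quad\|\Phi^\top(b-\Phi z)\|_\infty\le\eta,\tag{1.1}$$

and the extended Lasso of Nguyen and Tran [15],

$$\min_{z=(x,f)}\ \frac1{2\rho}\|b-\Phi z\|_2^2+\|x\|_1+\lambda\|f\|_1.\tag{1.2}$$

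The usual recommendation is $\lambda\asymp\sqrt{s/t}$ [1, 11, 12].

A value far from $1$ can be unavoidable. Let $m=n=2^r$ and let $A$ be the orthogonal Walsh–Hadamard matrix, indexed by $\mathbb F_2^r$. Let $p$ be the indicator of a subspace with $a$ elements, and $g$ the indicator of its annihilator, which has $t'=m/a$ elements. Then

$$Ap=\frac a{\sqrt m}\,g.\tag{1.3}$$

The corruption $g$ can thus be explained by a signal of $\ell_1$ norm $\sqrt m$. Even without noise, recovering it forces $\lambda\le\sqrt m/t'$.

### 1.2. Oracle inequalities

Let $e\sim\mathcal N(0,\sigma^2I)$. In this model, the oracle inequality of Candès and Tao [5] takes the form

$$\|\hat z-z_0\|_2^2\lesssim\log(n+m)\Big[\sum_i\min\{|x_0(i)|^2,\sigma^2\}+\sum_j\min\{|f_0(j)|^2,\sigma^2\}\Big].\tag{1.4}$$

Their theory covers $\lambda=1$ when $\Phi$ is a restricted isometry of order comparable to $s+t$. Lin and Li [13] studied this unweighted program for corrupted measurements. Cai, Wang and Xu [4] obtained an oracle inequality when $s+t\lesssim1/\mu$, where $\mu$ is the coherence.

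For the Walsh–Hadamard matrix, all these results stop at $s+t\asymp\sqrt m$. Yet the uncertainty principle [6, 7] makes $z_0$ identifiable whenever $4st<m$. Adcock, Bao, Jakeman and Narayan [1] reached the regime $st\lesssim m$ by weighting, with error bounds in terms of $\|e\|_2$.

For the weighted program (1.1), [11] gives the bound $C\eta^2(s+t)$ when $\lambda\asymp\sqrt{s/t}$. This does not adapt to the actual sparsity. If $\lambda<1$ and $z_0$ has a single nonzero signal entry, the best it gives is of order $\eta^2/\lambda^2$.

Yin and Li [17] initiated the study of oracle inequalities for (1.1) and (1.2). For Gaussian $A$ and $\lambda\asymp\sqrt{s/t}$, they state (1.4) with $\lambda f_0(j)$ in place of $f_0(j)$, and they treat the two programs as essentially equivalent.

That statement cannot hold with a constant independent of $\lambda$. Take $n=m^2$, $s=1$, $t=\lfloor\sqrt m\rfloor$ and $x_0=0$, and let $f_0$ have $t$ entries equal to $\sigma$. With high probability $0$ is feasible, so the solution is $0$ and the squared error is $t\sigma^2$. The stated bound is $O(\sigma^2\log m)$. (A factor $\lambda^{-2}$ is dropped in the last estimate of the functional $K$ in [17, Section 2.2].) This raises the following question.

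*How does the best constant in the oracle inequality for (1.1) depend on $\lambda$, and does the extended Lasso pay the same price?*

### 1.3. Our contributions

Define

$$\nu(z)=\sum_i\min\{2|z_i|/\eta,1\},\qquad\omega(z)=\sum_i\min\{2|z_i|/\eta,1\}^2.$$

The first is a capped-$\ell_1$ measure of sparsity, as in [18]. We have $\omega\le\nu\le\|z\|_0$ and $\nu^2\le\|z\|_0\,\omega$. For $\eta\asymp\sigma\sqrt{\log(n+m)}$, the quantity $\eta^2\omega(z_0)$ is at most a constant times the right side of (1.4). Given $A,e,\eta,s,t$, define the *oracle constant*

$$R(\lambda)=\sup\Big\{\frac{\|\hat z-z_0\|_2^2}{\eta^2\omega(z_0)}:\ z_0\ne0\text{ is }(s,t)\text{-sparse and }\hat z\text{ solves (1.1)}\Big\}.$$

Firstly, we determine $R$ for Gaussian matrices with polynomially related dimensions. With $\ell=\log(n+m)/m$,

$$R(\lambda)\asymp1+\frac{t\ell}\lambda+\lambda s\ell\qquad\text{for }\ \sqrt{s\ell}\lesssim\lambda\lesssim\frac1{\sqrt{t\ell}},$$

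and $R$ is polynomially large outside this range (Theorem 3.1). So $\lambda$ can vary over a polynomially wide interval at no cost. The recommended value $\sqrt{s/t}$ need not lie in that interval.

Secondly, one hard thresholding step removes the extra terms. For matrices with bounded entries this gives (1.4) up to the identifiability limit (Corollary 2.1). For the Walsh–Hadamard matrix and bounded $s$, the number of corruptions allowed rises from order $\sqrt m$ to order $m$.

Thirdly, (1.1) and (1.2) are far from equivalent. For the Walsh–Hadamard matrix with $s=1$ and $t=m/8$, program (1.1) has squared error $O(\sigma^2\|z_0\|_0\log m)$. Every fixed sign-invariant convex penalty needs a factor of order $m$ in place of $\log m$ (Theorem 3.3). The Lasso is known to be suboptimal on certain ill-conditioned designs [16]. Here the design is a union of two orthonormal bases, and the better estimator is the Dantzig selector itself.

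The upper bounds compare $\hat z$ with a Lasso solution. Such a point is feasible, and the constraints on its support are active. This fact was used in [9, 14] to identify the unweighted Lasso and Dantzig selector under conditions such as diagonal dominance. The new ingredient is a stable version of the comparison that removes the weights from the error bound (Proposition 2.1).

### 1.4. Organization and notation

Section 2 contains the upper bounds, Section 3 the lower bounds, and Section 4 closing comments.

Write $G=\Phi^\top\Phi$, $L=\log(n+m)$ and $\ell=L/m$. The integers $s,t$ are at least $1$. The vector $z_J$ agrees with $z$ on $J$ and vanishes elsewhere. A *Gaussian matrix* has independent $\mathcal N(0,1/m)$ entries. Constants $c,C,c_0,\dots$ are positive and absolute unless stated otherwise.

Our deterministic results assume

$$\|\Phi^\top e\|_\infty\le\eta/8.\tag{1.5}$$

For Gaussian noise we take $\eta=48\sigma\sqrt L$, without optimizing the constant. If the columns of $\Phi$ have norm at most $\sqrt2$, a union bound then gives $\|\Phi^\top e\|_\infty\le\eta/16$ with probability at least $1-2/(n+m)$.

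## 2. Oracle Inequalities for Unbalanced Weights

**Definition 2.1.** Let $1\le M\le\infty$. A matrix $\Psi$ is *$M$-regular* if $H=\Psi^\top\Psi-I$ satisfies

$$|\langle p,Hq\rangle|\le\frac{\|p\|_1\|q\|_2+\|p\|_2\|q\|_1}{\sqrt M}+\frac{\|p\|_1\|q\|_1}M\qquad\text{for all }p,q.\tag{2.1}$$

This is a form of the restricted isometry property (Lemma 2.1). We consider two settings.

**(I)** $\Phi$ is $M$-regular. In this setting put $\mu=0$.

**(II)** $A$ is $M$-regular and $|A_{ij}|\le\mu$ for all $i,j$.

Gaussian matrices satisfy (I) with $M\asymp m/L$. Orthogonal matrices satisfy (II) with $M=\infty$. For a compressive example of (II), sample $m$ rows independently and uniformly from an orthogonal matrix with entries at most $K_0/\sqrt n$ in modulus, and multiply by $\sqrt{n/m}$. By [8, Theorem 12.31] and Lemma 2.1, (II) holds with high probability for $\mu=K_0/\sqrt m$ and $M\asymp m/(K_0^2\log^4n)$.

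**Theorem 2.1.** *There is $c_0>0$ such that the following holds. Assume (I) or (II), and (1.5). Let $0<\varepsilon\le1$ and*

$$2\mu\max\{s/\lambda,\ \lambda t\}\le1-\varepsilon,\qquad\max\{s,\ t,\ s/\lambda^2,\ \lambda^2t\}\le c_0\varepsilon^2M.\tag{2.2}$$

*Suppose that $\nu(x_0)\le s$ and $\nu(f_0)\le t$, and write $\nu=\nu(z_0)$, $\omega=\omega(z_0)$. Let $\hat z$ be any solution of (1.1), and let $\tilde z_i=\hat z_i\mathbf 1\{|\hat z_i|>8\eta\}$. Then*

$$\|\hat z-z_0\|_2^2\le C\varepsilon^{-2}\eta^2\,\nu,\tag{2.3}$$

$$\|\hat z-z_0\|_2^2\le C\varepsilon^{-3}\eta^2\Big[\omega+\Big(\mu+\frac{\lambda+\lambda^{-1}}M\Big)\nu^2\Big],\tag{2.4}$$

$$\|\tilde z-z_0\|_2^2\le C\varepsilon^{-2}\eta^2\Big[\omega+\frac{\nu(x_0)^2}s+\frac{\nu(f_0)^2}t\Big].\tag{2.5}$$

Exact sparsity is not assumed. If $z_0$ is $(s,t)$-sparse, the bracket in (2.5) is at most $2\omega$. This gives the first corollary.

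**Corollary 2.1.** *Assume (II), with $2\mu\sqrt{st}\le1-\varepsilon$ and $s+t\le c_0\varepsilon^2M$. Let $\lambda=\sqrt{s/t}$ and $e\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-2/(n+m)$, every $(s,t)$-sparse $z_0$ satisfies*

$$\|\tilde z-z_0\|_2^2\le\frac{CL}{\varepsilon^2}\Big[\sum_i\min\{|x_0(i)|^2,\sigma^2\}+\sum_j\min\{|f_0(j)|^2,\sigma^2\}\Big].$$

**Remark 2.1.** The threshold $2\mu\sqrt{st}=1$ cannot be improved by any estimator. Take the Walsh–Hadamard matrix with $4st=m$, and put $a=2s$ in (1.3). Then $(p,-Ap)\in\ker\Phi$ is a difference of two $(s,t)$-sparse vectors.

For a Gaussian matrix and a vector fixed in advance, thresholding is unnecessary.

**Corollary 2.2.** *Let $A$ be Gaussian and let $e\sim\mathcal N(0,\sigma^2I)$ be independent of $A$. Fix $z_0$ with $\omega(x_0)\le s$ and $\omega(f_0)\le t$. If $\max\{s,t,s/\lambda^2,\lambda^2t\}\le c/\ell$, then with probability at least $1-4/(n+m)$ every solution of (1.1) satisfies $\|\hat z-z_0\|_2^2\le C\eta^2\omega(z_0)$, and hence (1.4).*

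### 2.1. Auxiliary results for the upper bounds

**Conventions.** In the proofs about (1.1) we rescale so that $\eta=1$. In both settings,

$$G=I+H+E,$$

where $H$ satisfies (2.1), and $E$ vanishes on the two diagonal blocks and has entries bounded by $\mu$.

Write $\Phi=[\Phi_1,\Phi_2]$. Setting (II) is used only through the facts that both blocks are $M$-regular and that $\Phi_1^\top\Phi_2$ has entries bounded by $\mu$. The hypotheses are therefore symmetric under exchanging the blocks, exchanging $s$ and $t$, and replacing $\lambda$ by $1/\lambda$. So in proving Theorem 2.1 we assume $\lambda\le1$, and continue to call the blocks $x$ and $f$. Then (2.2) gives

$$\mu s\le\tfrac12,\qquad\mu\lambda t\le\tfrac12,\qquad\mu\sqrt{st}\le\tfrac12.\tag{2.6}$$

The first lemma collects standard facts.

**Lemma 2.1.** *(i) Let $M_0\ge16$. If the restricted isometry constants of $\Psi$ satisfy $\delta_k\le\sqrt{k/M_0}$ for all $k\le M_0$, then $\Psi$ is $(M_0/16)$-regular.*

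*(ii) Let $A$ be Gaussian and suppose $M:=c/\ell\ge1$, with $c$ sufficiently small. Then $\Phi$ is $M$-regular with probability at least $1-1/(n+m)$. For each fixed $q$, with probability at least $1-(n+m)^{-2}$,*

$$\|(G-I)q\|_\infty\le C\sqrt\ell\,\|q\|_2.\tag{2.7}$$

*Proof.* (i) Let $\|p\|_2=\|q\|_2=1$ and $\|p\|_1\le\|q\|_1$. Split both vectors into blocks of $k\le M_0/2$ entries in decreasing order of modulus. The usual block estimate gives

$$|\langle p,Hq\rangle|\le\sqrt{2k/M_0}\,\big(1+\|p\|_1/\sqrt k\big)\big(1+\|q\|_1/\sqrt k\big).$$

If $k=\lceil\|p\|_1^2\rceil$ is allowed, it gives the bound $4(\|p\|_1+\|q\|_1)/\sqrt{M_0}$. Otherwise $k=\lfloor M_0/2\rfloor$ gives $16\|p\|_1\|q\|_1/M_0$.

(ii) Choose $k\le1/\ell$ columns of $\Phi$, indexed by $S$ in the first block and $T$ in the second. Their Gram matrix differs from the identity by at most $\|A_S^\top A_S-I\|+\|A_{T,S}\|$. By the singular value bounds for Gaussian matrices [8, Chapter 9], this is at most $C\sqrt{k\ell}$, except with probability $3(n+m)^{-4k}$. Take a union bound and apply (i).

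Each entry of $(G-I)q$ is a centered Gaussian variable of variance at most $\|q\|_2^2/m$, plus possibly an average of $m$ independent centered variables of subexponential norm $O(\|q\|_2)$. Bernstein's inequality gives (2.7). □

Next we refine the standard Lasso analysis [3] to a coordinatewise statement.

**Lemma 2.2.** *Let $\Psi^\top\Psi=I+H+E$, where $H$ satisfies (2.1) and $|E_{ij}|\le\mu'$. Let $y=\Psi z+\xi$ with $\|\Psi^\top\xi\|_\infty\le1/8$. Put $\nu=\nu(z)$, and assume $\nu/M+\mu'\nu\le c_1$ for a sufficiently small $c_1$. Let $z^*$ minimize $\frac12\|y-\Psi z'\|_2^2+\|z'\|_1$ over $z'$, and put $d=z^*-z$. Then there is a set $B$ with*

$$|B|+\|d_B\|_1+\|d_B\|_2^2\le C\nu^2/M$$

*such that, for $i\notin B$, we have $|d_i|\le\frac32\min\{2|z_i|,1\}$, and $z_i^*=0$ whenever $|z_i|\le\frac12$. In particular,*

$$\|d\|_1\le\tfrac32\nu+C\nu^2/M,\qquad\|d\|_2^2+\|z^*\|_0\le C\big(\omega(z)+\nu^2/M\big).\tag{2.8}$$

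*Proof.* The vector $\zeta=\Psi^\top\xi-\Psi^\top\Psi d$ is a subgradient of the $\ell_1$ norm at $z^*$. Hence

$$\|\Psi d\|_2^2\le\tfrac18\|d\|_1+\|z\|_1-\|z+d\|_1.$$

Use $|z_i|-|z_i+d_i|\le2\min\{|z_i|,|d_i|\}-|d_i|$. At most $\nu$ entries of $z$ exceed $1/2$ in modulus, so

$$\|\Psi d\|_2^2+\tfrac78\|d\|_1\le\nu+2\sqrt\nu\,\|d\|_2\le2\sqrt\nu\,X,\qquad X:=\sqrt\nu+\|d\|_2.$$

By (2.1),

$$\|d\|_2^2\le\|\Psi d\|_2^2+\frac{2\|d\|_1\|d\|_2}{\sqrt M}+\Big(\frac1M+\mu'\Big)\|d\|_1^2\le2\sqrt\nu\,X+(6\sqrt{c_1}+9c_1)X^2.$$

For small $c_1$ this gives $X\le12\sqrt\nu$ and $\|d\|_1\le36\nu$. Decreasing $c_1$, we obtain

$$\|Ed\|_\infty\le\tfrac18,\qquad\|d\|_2/\sqrt M+\|d\|_1/M\le\tfrac18.$$

Let $B=\{i:|(Hd)_i|>1/4\}$ and $p=(Hd)_B$. Then $|B|\le16\|p\|_2^2$ and $\|p\|_1\le4\|p\|_2^2$. By (2.1),

$$\|p\|_2^2=\langle p,Hd\rangle\le\tfrac18\|p\|_1+\|p\|_2\|d\|_1/\sqrt M.$$

Thus $\|p\|_2\le72\nu/\sqrt M$.

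Finally, $z^*$ is the soft thresholding at level $1$ of

$$z^*+\zeta=z+\Psi^\top\xi-Ed-Hd.$$

Off $B$, the perturbation of $z$ is at most $1/2$, which gives the coordinatewise claims. On $B$ we have $|d_i|\le\frac54+|p_i|\le6|p_i|$. □

Given a feasible point $z^*$ of (1.1), call a coordinate $i$ *saturated* if $z_i^*\ne0$ and $(\Phi^\top(b-\Phi z^*))_i=\operatorname{sgn}z_i^*$. No feasible point can shrink such a coordinate, except through its correlations with the others. This is why its weight hardly matters.

**Proposition 2.1.** *Let $\lambda\le1$. Let $z^*=(x^*,f^*)$ be feasible, and suppose every coordinate in $S=\operatorname{supp}x^*$ is saturated. Let $T$ be a set of coordinates in the second block. Assume*

$$2\mu\max\{|S|/\lambda,\ \lambda|T|\}\le1-\frac\varepsilon2,\qquad\kappa:=\frac1\lambda\sqrt{\frac{|S|}M}+\sqrt{\frac{|T|}M}\le\frac\varepsilon{24}.\tag{2.9}$$

*Put $k=|S|+|T|$ and $\Delta=2\,\#\{j\in T:j\text{ is not saturated}\}+\|f^*_{T^c}\|_1$. For a solution $\hat z$ of (1.1), write $h=(u,v)=\hat z-z^*$ and $W=\|u\|_1/\lambda+\|v\|_1$. Then*

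$$W\le C\Big(\frac{\kappa^2k}{\varepsilon^2}+\frac\Delta\varepsilon\Big),\qquad\|h\|_2^2\le4W+\Big(\frac6M+\mu\lambda\Big)W^2.\tag{2.10}$$

*Proof.* Both points are feasible, so $\|Gh\|_\infty\le2$. Also $\|h\|_1\le W$ and $|\langle h,Eh\rangle|\le2\mu\|u\|_1\|v\|_1\le\mu\lambda W^2/2$. Therefore

$$\|h\|_2^2\le2W+\frac{2W\|h\|_2}{\sqrt M}+\frac{W^2}M+\frac{\mu\lambda W^2}2.$$

The second term is at most $\|h\|_2^2/2+2W^2/M$. This proves the second inequality in (2.10).

Put $D=H+E$. Let $i$ be saturated, with sign $\varsigma$. Feasibility of $\hat z$ gives $\varsigma(Gh)_i\ge0$, so $\varsigma h_i\ge-|(Dh)_i|$. Hence

$$|\hat z_i|-|z_i^*|\ge\varsigma h_i\ge|h_i|-2|(Dh)_i|.$$

For an unsaturated $i\in T$, the bound $|h_i|\le2+|(Dh)_i|$ gives

$$|\hat z_i|-|z_i^*|\ge-|h_i|\ge|h_i|-2|(Dh)_i|-4.$$

For $i\notin S\cup T$ we use $|\hat z_i|-|z_i^*|\ge|h_i|-2|z_i^*|$.

Sum these inequalities with weight $1/\lambda$ on the first block and $1$ on the second. The left side is nonpositive because $\hat z$ is optimal. Thus

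$$W\le\frac2\lambda\|(Dh)_S\|_1+2\|(Dh)_T\|_1+2\Delta.\tag{2.11}$$

The contribution of $E$ to the right side is at most

$$\frac{2\mu|S|}\lambda\|v\|_1+2\mu|T|\,\|u\|_1\le\Big(1-\frac\varepsilon2\Big)W.$$

For the contribution of $H$, let $J$ be $S$ or $T$. By (2.9), $(6/M+\mu\lambda)|J|\le1$, so $|J|\,\|h\|_2^2\le4kW+W^2$. Testing (2.1) with a sign vector on $J$ gives

$$\|(Hh)_J\|_1\le\sqrt{|J|/M}\,\big(\sqrt{|J|}\,\|h\|_2+2W\big)\le\sqrt{|J|/M}\,\big(2\sqrt{kW}+3W\big).$$

Now (2.11) yields $\varepsilon W/2\le2\kappa(2\sqrt{kW}+3W)+2\Delta$. Since $6\kappa\le\varepsilon/4$, we get $\varepsilon W/4\le4\kappa\sqrt{kW}+2\Delta$. This proves the first inequality. □

### 2.2. Proof of Theorem 2.1

Write $\nu_1=\nu(x_0)$ and $\nu_2=\nu(f_0)$.

*Proof of (2.3).* Apply Lemma 2.2 to the data $y=\Phi_1x_0+e$, from which $f_0$ has been removed. In setting (I) take $\Psi=\Phi$ and $z=(x_0,0)$. In setting (II) take $\Psi=\Phi_1$ and $z=x_0$. In both cases $\mu'=0$. Let $d$ be the Lasso error, extended by zeros if necessary, and put $z^*=z_0+d$.

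The residual $b-\Phi z^*$ is the Lasso residual. In setting (I), this makes $z^*$ feasible. In setting (II), it gives the constraints of the first block. Those of the second follow from (2.6) and (2.8):

$$\|\Phi_2^\top(b-\Phi z^*)\|_\infty\le\tfrac18+\mu\|d\|_1\le\tfrac18+\tfrac12\big(\tfrac32+Cc_0\big)\le1.$$

The Lasso optimality conditions show that all of $S=\operatorname{supp}x^*$ is saturated. Lemma 2.2 gives $|S|\le\nu_1(1+Cc_0\varepsilon^2)$.

Take $T=\{j:|f_0(j)|>1/2\}$, so that $|T|\le\nu_2$. For small $c_0$, (2.2) implies (2.9). Moreover, $k\le2\nu$ and $\Delta\le\frac52\nu_2+\|d\|_1\le C\nu$. Proposition 2.1 gives $W\le C\nu/\varepsilon$. Since $(6/M+\mu\lambda)\nu\le2$, it also gives $\|\hat z-z^*\|_2^2\le C\nu/\varepsilon^2$. Together with $\|d\|_2^2\le C\nu_1$, this proves (2.3).

Since $\|d\|_1\le C\nu_1$, we have also shown

$$\|\hat x-x_0\|_1\le C(\nu_1+\lambda\nu_2)/\varepsilon,\qquad\|\hat f-f_0\|_1\le C\nu/\varepsilon.\tag{2.12}$$

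*Proof of (2.4).* Put $\gamma=\mu+1/(\lambda M)$, and let $c_2\le c_1$ be a small constant. If $\gamma\nu>c_2\varepsilon$, then (2.3) already bounds the squared error by $C\varepsilon^{-3}\gamma\nu^2$.

Suppose $\gamma\nu\le c_2\varepsilon$. Apply Lemma 2.2 with $\Psi=\Phi$, $y=b$ and $z=z_0$. The resulting Lasso solution $z^{\rm L}$ is feasible, and its whole support is saturated. Let $S,T$ be its supports in the two blocks. Then

$$\Delta=0,\qquad|S|\le s+C\nu^2/M,\qquad|T|\le t+C\nu^2/M.$$

We have $\mu\nu^2/(\lambda M)\le(\gamma\nu)^2\le c_2^2\varepsilon^2$ and

$$\kappa\le\frac1\lambda\sqrt{\frac sM}+\sqrt{\frac tM}+\frac{C\nu}{\lambda M}.\tag{2.13}$$

So (2.9) holds when $c_0$ and $c_2$ are small. Since $(6/M+\mu\lambda)k\le2$, Proposition 2.1 and (2.8) give

$$\|\hat z-z^{\rm L}\|_2^2\le C\frac{\kappa^2}{\varepsilon^2}\,k\le C\frac{\kappa^2}{\varepsilon^2}\Big(\omega+\frac{\nu^2}M\Big).\tag{2.14}$$

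Combining this with the bound on $\|z^{\rm L}-z_0\|_2^2$ in (2.8) proves (2.4).

*Proof of (2.5).* Now let $h=(u,v)=\hat z-z_0$, so that $\|Gh\|_\infty\le2$. Put $J=\{i:|h_i|>4\}$ and $p=h_J$. Then $\|p\|_1\le\|p\|_2^2/4$.

By (2.3) and (2.12), $\|h\|_2/\sqrt M+\|h\|_1/M\le1$ for small $c_0$. Hence

$$\|p\|_2^2=\langle p,(G-H-E)h\rangle\le3\|p\|_1+\frac{\|p\|_2\|h\|_1}{\sqrt M}+2\mu\|u\|_1\|v\|_1.$$

Absorb the first term. Using (2.12), and then (2.2) and (2.6), we get

$$\|p\|_2^2\le\frac C{\varepsilon^2}\Big(\frac{\nu^2}M+\mu\nu_1^2+2\mu\nu_1\nu_2+\mu\lambda\nu_2^2\Big)\le\frac C{\varepsilon^2}\Big(\frac{\nu_1^2}s+\frac{\nu_2^2}t\Big).$$

For every $i$ we have $|\tilde z_i-z_0(i)|\le|h_i|+8$. On $J$ this is at most $3|h_i|$. Off $J$ it is at most $12$, and $\tilde z_i=0$ whenever $|z_0(i)|\le4$. Thus $|\tilde z_i-z_0(i)|\le12\min\{2|z_0(i)|,1\}$ off $J$. It follows that

$$\|\tilde z-z_0\|_2^2\le144\,\omega+9\|p\|_2^2,$$

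which proves (2.5). □

**Remark 2.2.** In setting (I), let $z_0$ be $(s,t)$-sparse and $\lambda\le1$. Suppose that $t/M\to0$ and $\lambda\gg\sqrt{s/M}+t/M$. Then (2.13) and (2.14) give $\|\hat z-z^{\rm L}\|_2^2=o(\eta^2\omega)$. In this range, (1.1) follows the Lasso with balance parameter $1$, whatever the value of $\lambda$.

*Proof of Corollary 2.2.* Let $q$ consist of the entries of $z_0$ of modulus at most $1/32$. Then $\|q\|_2^2\le\omega(z_0)\le s+t$, so (2.7) gives $\|Gq\|_\infty\le1/16$. Thus the modified noise $e+\Phi q$ satisfies (1.5). On each block of $z_0-q$ we have $\nu\le16\omega$. Apply (2.3) to $z_0-q$ in setting (I), with $\varepsilon=1$ and with $(16s,16t)$ in place of $(s,t)$. □

## 3. Lower Bounds and Exact Orders

**Theorem 3.1.** *Fix $0<\alpha<1/2$. Let $m^{1+\alpha}\le n\le m^{1/\alpha}$ and $s,t\le m^{1-\alpha}$, and let $A$ be Gaussian. There are $c,c',C>0$ depending only on $\alpha$ such that, with probability tending to $1$ as $m\to\infty$, the following holds for all $\lambda>0$ and all $e$ satisfying (1.5).*

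*(i) If $C\sqrt{s\ell}\le\lambda\le c/\sqrt{t\ell}$, then $R(\lambda)\le C(1+t\ell/\lambda+\lambda s\ell)$.*

*(ii) If $c\sqrt{s\ell}\le\lambda\le C/\sqrt{t\ell}$, then $R(\lambda)\ge c'(1+t\ell/\lambda+\lambda s\ell)$.*

*(iii) Outside the interval in (ii), $R(\lambda)\ge m^{\alpha/3}$. This is witnessed by a vector $z_0$ that does not depend on $A$.*

**Remark 3.1.** Up to constant factors at the endpoints, $R(\lambda)$ is therefore bounded exactly when

$$\sqrt{s\ell}+t\ell\ \lesssim\ \lambda\ \lesssim\ \big(\sqrt{t\ell}+s\ell\big)^{-1}.$$

For the recommended parameter,

$$R\big(\sqrt{s/t}\big)\asymp1+\frac{\log n}m\cdot\frac{\max\{s,t\}^{3/2}}{\min\{s,t\}^{1/2}}.$$

For bounded $s$, this is bounded exactly when $t\lesssim(m/\log n)^{2/3}$. The vectors that produce the growing terms in (ii) depend on $A$ but not on $e$. By Corollary 2.2, dependence on $A$ is necessary. By (iii), the range of $\lambda$ in that corollary is sharp.

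**Theorem 3.2.** *Let $A$ be the orthogonal Walsh–Hadamard matrix. Let $s\le t$, $2\sqrt{st/m}\le1-\varepsilon$ and $\lambda=\sqrt{s/t}$. For every $e$ satisfying (1.5),*

$$c\big(1+t/\sqrt m\big)\le R(\lambda)\le C\varepsilon^{-3}\big(1+t/\sqrt m\big).$$

**Theorem 3.3.** *Let $A$ be the orthogonal Walsh–Hadamard matrix, $t\le m$ and $e\sim\mathcal N(0,\sigma^2I)$. Let $P:\mathbb R^{2m}\to\mathbb R$ be convex and invariant under sign changes of the coordinates of $f$. Let $\check z$ be an estimator that minimizes $\frac12\|b-\Phi z\|_2^2+P(z)$. Suppose that, for some $\Gamma\ge1$ and every $(1,t)$-sparse $z_0$,*

$$\mathbb P\big(\|\check z-z_0\|_2^2\le\Gamma\sigma^2(1+\|z_0\|_0)\big)\ge\tfrac12.\tag{3.1}$$

*Then $\Gamma\ge c\,t^2/m$.*

**Remark 3.2.** Theorem 3.3 covers (1.2) for every $\rho$ and $\lambda$, as well as weighted Lasso, SLOPE and elastic net penalties. In contrast, (2.3) shows that the selector in Theorem 3.2 satisfies (3.1) with $\Gamma=C\varepsilon^{-2}\log m$, without thresholding.

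### 3.1. Auxiliary results for the lower bounds

In this subsection we assume (1.5), with $\eta=1$, and one of the following:

- Setting (I) holds with $\max\{6,s+t\}\le M\le m$. Put $K_*=M^2/m$.
- $A$ is orthogonal. Put $K_*=\infty$.

In either case the entries of $G$ are bounded by $2$. If $z_0$ has a single nonzero entry, equal to $1/8$, then $0$ is feasible. Hence $R(\lambda)\ge1/4$ for every $\lambda$.

The solution set of (1.1) is a nonempty polytope. Our lower bounds hold for each of its extreme points, and in particular for the solution when it is unique.

**Lemma 3.1.** *Let $z_0$ be $(s,t)$-sparse and let $\hat z$ be an extreme solution. Let $J=\{i:|(\Phi^\top(b-\Phi\hat z))_i|=1\}$. Then*

$$\|\hat z\|_0\le|J|,\qquad\|\hat z-z_0\|_2^2\ge c\min\{|J|,K_*\}.$$

*Proof.* Put $k=\min\{|J|,m\}$. The rows of $G$ indexed by $J$ have rank at most $k$. If $\|\hat z\|_0>k$, some $d\ne0$ supported in $\operatorname{supp}\hat z$ satisfies $(Gd)_J=0$. Small moves along $\pm d$ are feasible, and the objective is affine along them. Both moves are then optimal, which contradicts extremality. So $\|\hat z\|_0\le k$.

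Put $h=\hat z-z_0$. On $J$ we have $|(Gh)_i|\ge7/8$. If $A$ is orthogonal, then $\|G\|=2$ and the claim follows.

In setting (I), (2.1) gives

$$|\langle p,Gq\rangle|\le\big(\|p\|_2+\|p\|_1/\sqrt M\big)\big(\|q\|_2+\|q\|_1/\sqrt M\big).\tag{3.2}$$

The vector $h$ is $(k+s+t)$-sparse. Testing with the signs of $Gh$ on $k$ coordinates of $J$ gives $\sqrt k\le C(1+k/M)\|h\|_2$. Since $k,M\le m$, this implies $\|h\|_2^2\ge c\min\{|J|,M^2/m\}$. □

The next lemma explains the extra terms in (2.4). The selector must fit a small, spread-out corruption that correlates with a few columns of $A$. When $\lambda$ is small it does so in the second block, and an extreme solution uses spikes at the noise level.

**Lemma 3.2.** *Exchange the blocks if necessary so that $\lambda\le1$, and suppose $t\le K_*$. Let $p$ be a sign vector on $a\ge1$ coordinates of the first block, and $g$ a sign vector on $t'\le t$ coordinates of the second. Suppose that $\theta,\beta_1>0$ and $\beta_2\ge1$ satisfy*

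$$\langle Gp,g\rangle\ge\theta t',\qquad\lambda\beta_1\le\theta/2.$$

*Suppose also that the entries of $Gp$ are bounded by $\beta_1$ on the first block and by $\beta_2\theta$ on the second. Then $R(\lambda)\ge c\,\theta t'/(\beta_2a)$.*

*Proof.* Put $Q=\theta t'/(\beta_2a)$ and $V=a/(\beta_2\theta)$. Since $R\ge1/4$, we may assume $Q\ge1$. Then $V=t'/(\beta_2^2Q)\le K_*$. Take

$$z_0=\frac{6a}{\theta t'}\,g,\qquad\text{so that}\quad\|z_0\|_1=\frac{6a}\theta,\quad\|z_0\|_2^2=\frac{36V}Q.$$

Let $\hat z$ be an extreme solution. Since $z_0$ is feasible, $\beta_1\|\hat x\|_1\le\beta_1\lambda\|z_0\|_1\le3a$. Since $\|G(\hat z-z_0)\|_\infty\le2$,

$$4a\le\langle Gp,z_0\rangle-2a\le\langle Gp,\hat z\rangle\le3a+\beta_2\theta\|\hat f\|_1.$$

Thus $\|\hat z\|_1\ge V$.

Put $X=\|\hat z-z_0\|_2$. By Lemma 3.1, either $X^2\ge cK_*\ge cV$, or $\|\hat z\|_0\le CX^2$. In the latter case,

$$V\le\sqrt{\|\hat z\|_0}\,\|\hat z\|_2\le CX(X+6\sqrt V),$$

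and again $X^2\ge cV$. Finally, $\omega(z_0)\le4\|z_0\|_2^2=144V/Q$. □

### 3.2. Proof of Theorem 3.1

Here constants may depend on $\alpha$, and $m$ is large. Put

$$K=\lceil m^{1-\alpha/2}\rceil,\qquad\tau=\sqrt{\frac{\alpha\log m}{4m}}\asymp\sqrt\ell.$$

*The random events.* By Lemma 2.1 we may assume that $\Phi$ is $M$-regular with $M\asymp1/\ell$. Then $K_*\asymp m/\log^2m$, so $s,t\le K\le K_*\le M$.

An $\mathcal N(0,1/m)$ variable exceeds $\tau$ in modulus with probability at least $m^{-\alpha/4}$. Chernoff's bound gives the following fact.

**(F)** Among $m$ or more independent such variables, more than $K$ exceed $\tau$ in modulus, except with probability $\exp(-m^{1-\alpha/4}/8)$.

For $1\le a\le M$, let $p$ be the indicator of the first $a$ coordinates of either block. On the other block, $Gp$ has independent $\mathcal N(0,a/m)$ entries. By (F), (2.7) and a union bound, we may assume:

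**(a)** For all these $p$, we have $\|(G-I)p\|_\infty\le C\sqrt{a\ell}$, and more than $K$ entries of $Gp$ on the other block exceed $\tau\sqrt a$ in modulus.

Next take a $(1/m)$-net of the unit sphere of each $K$-dimensional coordinate subspace of $\mathbb R^n$. There are at most $(3mn)^K=\exp(o(m^{1-\alpha/4}))$ points in total. Apply (F) to their images under $A$. By (3.2), passing to the nearest net point changes each entry of the image by at most $2/m\le\tau/2$. So we may assume:

**(b)** For every nonzero $K$-sparse $w\in\mathbb R^n$, more than $K$ entries of $Aw$ exceed $\tau\|w\|_2/2$ in modulus.

Finally, we use the $\ell_1$-quotient property in its dual form [8, Lemma 11.17 and Theorem 11.19]. For $n\ge2m$, with probability at least $1-e^{-m/100}$:

**(c)** For all $y\in\mathbb R^m$, $\|y\|_2\le34\sqrt{m/\log(en/m)}\,\|A^\top y\|_\infty$.

*Proof of (i).* Condition (2.2) holds with $\mu=0$ and $\varepsilon=1$. By (2.4) and $\nu^2\le(s+t)\omega$,

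$$R(\lambda)\le C\big[1+(\lambda+\lambda^{-1})(s+t)\ell\big].$$

In the stated range, $s\ell/\lambda$ and $\lambda t\ell$ are bounded. This gives (i).

*Proof of (iii).* For small $\lambda$, let $z_0$ equal $m$ on the first $s$ signal coordinates. For large $\lambda$, let it equal $m$ on the first $t$ corruption coordinates. All other entries are zero.

Suppose that an extreme solution satisfies

$$\|\hat z-z_0\|_2^2<m^{\alpha/3}\omega(z_0)\le m^{1-2\alpha/3}.$$

Then $\hat z$ is nonzero throughout $\operatorname{supp}z_0$, and Lemma 3.1 gives $|J|\le K$.

The optimality conditions for (1.1) provide $w=(w_1,w_2)$, supported on $J$, such that $Gw$ is a subgradient of the objective at $\hat z$. So $y=Aw_1+w_2$ satisfies

$$|(A^\top y)_i|\le1,\qquad|y_j|\le\lambda,$$

with equality wherever the corresponding entry of $\hat z$ is nonzero.

For the second choice of $z_0$, we get $\|y\|_2\ge\lambda\sqrt t$. By (c) and $n\ge m^{1+\alpha}$, this forces $\lambda\le C/\sqrt{t\ell}$.

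For the first choice, we may assume $\lambda\le\sqrt{s\ell}$. There are $s$ entries of $A^\top y$ of modulus $1$, so (3.2) gives $\|y\|_2\ge\sqrt s/2$. The vectors $y$ and $Aw_1$ differ in at most $K$ coordinates. Hence

$$\sqrt s/2\le\|Aw_1\|_2+\lambda\sqrt K\le2\|w_1\|_2+o(\sqrt s),$$

and $\|w_1\|_2\ge\sqrt s/5$. By (b), some entry of $Aw_1$ outside $\operatorname{supp}w_2$ exceeds $\tau\sqrt s/10$ in modulus. This is also an entry of $y$, so $\lambda\ge c\sqrt{s\ell}$. This proves (iii).

*Proof of (ii).* By exchanging the blocks, it suffices to treat $c\sqrt\ell\le\lambda\le1$. Then $\lambda s\ell\le1$, so we must show $R(\lambda)\ge c't\ell/\lambda$.

Take $p$ as in (a), in the first block. Let $g$ carry the signs of $t$ entries of $Gp$ in the second block that exceed $\theta=\tau\sqrt a$ in modulus. By (a), the bounds on $Gp$ in Lemma 3.2 hold with constants $\beta_1,\beta_2$ independent of $a\le M$.

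Choose $a=\lceil4\beta_1^2\lambda^2/\tau^2\rceil\asymp\lambda^2/\ell$, so that $\lambda\beta_1\le\theta/2$. If $a>M$, then $\lambda$ is bounded below and $R\ge1/4$ suffices. Otherwise Lemma 3.2 gives

$$R(\lambda)\ge c\,\tau t/\sqrt a\ge c'\,t\ell/\lambda.\qquad\square$$

### 3.3. Proofs of Theorems 3.2 and 3.3

Let $t'$ be the power of two in $(t/2,t]$. Take $a=m/t'$, $p$ and $g$ as in (1.3).

*Proof of Theorem 3.2.* The upper bound is (2.4), with $\mu=m^{-1/2}$, $M=\infty$ and $\nu^2\le2t\omega$.

For the lower bound, note that $G(p,0)=(p,\theta g)$ with $\theta=a/\sqrt m=\sqrt m/t'$. Also $\lambda=\sqrt{st}/t\le\sqrt m/(2t)\le\theta/2$. Lemma 3.2 with $\beta_1=\beta_2=1$ gives $R(\lambda)\ge ct'/\sqrt m$. Combine this with $R\ge1/4$. □

The last proof sets the bias on large signals against the need to suppress noise. These are the two obstructions for convex penalties identified by Bellec [2]. Identity (1.3) links them across the two blocks.

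*Proof of Theorem 3.3.* Rescale so that $\sigma=1$. Let

$$P_\infty(d)=\lim_{\rho\to\infty}P(\rho d)/\rho\in(-\infty,\infty]$$

be the recession function of $P$. It is sublinear and has the same sign invariance as $P$. Every subgradient $\zeta$ of $P$, at any point, satisfies $\langle\zeta,d\rangle\le P_\infty(d)$.

*Large signals.* Fix an $(1,t)$-sparse $d$ with $\Phi d\ne0$, and take $z_0=\rho d$. There is a noise vector $e_\rho$ for which the error bound in (3.1) holds and

$$\|e_\rho\|_2\le3\sqrt m,\qquad\langle e_\rho,\Phi d\rangle\le3\|\Phi d\|_2,$$

because each of the last two conditions fails with probability at most $1/9$.

Let $h_\rho$ be the corresponding error and $r_\rho=e_\rho-\Phi h_\rho$ the residual. Both are bounded as $\rho\to\infty$, and $\Phi^\top r_\rho\in\partial P(\rho d+h_\rho)$. Pass to a sequence along which $r_\rho\to r$. For $0<\rho_0<\rho$, convexity gives

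$$P\Big(\rho_0d+\frac{\rho_0}\rho h_\rho\Big)-P(0)\le\frac{\rho_0}\rho\big[P(\rho d+h_\rho)-P(0)\big]\le\frac{\rho_0}\rho\langle r_\rho,\Phi(\rho d+h_\rho)\rangle.$$

Let $\rho\to\infty$ and then $\rho_0\to\infty$. Together with the subgradient bound above, this yields

$$P_\infty(d)\le\langle r,\Phi d\rangle,\qquad\langle r,\Phi d'\rangle\le P_\infty(d')\quad\text{for all }d'.\tag{3.3}$$

If $d$ is a coordinate vector of the signal block, then $\|\Phi d\|_2=1$ and $\|\Phi h_\rho\|_2\le2\sqrt\Gamma$. Hence $P_\infty(d)\le3+2\sqrt\Gamma\le5\sqrt\Gamma$. By sublinearity, $P_\infty(p,0)\le5a\sqrt\Gamma$.

Next use (3.3) with $d=(0,g)$ and $d'=(\sqrt m\,p/a,0)$. By (1.3), $\Phi d=\Phi d'$. Therefore

$$P_\infty(0,g)\le P_\infty(d')\le5\sqrt{m\Gamma}.\tag{3.4}$$

*Pure noise.* Take $z_0=0$ and $T=\operatorname{supp}g$. If $\|e_T\|_1<t'/8$, then more than half of the entries of $e$ on $T$ are below $1/4$ in modulus. By Markov's inequality this has probability at most $0.4$. So some noise vector satisfies both $\|e_T\|_1\ge t'/8$ and $\|\check z\|_2^2\le\Gamma$.

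Put $r=e-\Phi\check z$, and let $g'$ be a sign vector on $T$ with $\langle r,g'\rangle=\|r_T\|_1$. Since $\Phi^\top r\in\partial P(\check z)$, sign invariance and (3.4) give

$$\frac{t'}8-\sqrt{2t'\Gamma}\le\|r_T\|_1\le P_\infty(0,g')=P_\infty(0,g)\le5\sqrt{m\Gamma}.$$

As $t/2<t'\le m$, it follows that $t\le112\sqrt{m\Gamma}$. □

## 4. Conclusions and Comments

In the extended Lasso, $\lambda$ determines both how the data are divided between signal and corruption and how strongly each part is shrunk. In the extended Dantzig selector, the constraint sets the shrinkage, and $\lambda$ mainly selects the decomposition. This is why the selector tolerates very unequal weights. Within the range (2.2), its remaining loss comes from entries below the noise level. That loss has exact order $1+t\ell/\lambda+\lambda s\ell$ for Gaussian matrices and $1+t/\sqrt m$ for the Walsh–Hadamard matrix. Hard thresholding removes it.

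The results have three limitations. Our Gaussian upper bounds require $m\gtrsim(s+t)\log(n+m)$, which is slightly stronger than $m\gtrsim(s+t)\log\frac{n+m}{s+t}$. The matching Gaussian lower bounds are proved for polynomially related dimensions, where these logarithms are comparable. Finally, Theorem 3.3 concerns a penalty fixed before the data are seen, and makes no claim about data-driven tuning or refitting.
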